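# The Held-Karp Constant and the Exponential Rate of the Asymptotic Gap in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans and Bertsimas proved that the Held-Karp lower bound on $n$ independent uniform points of the $d$-cube is almost surely asymptotic to $\beta_{HK}(d)\,n^{(d-1)/d}$, for an unspecified constant $\beta_{HK}(d)$. For all sufficiently large $d$, we express this constant through an explicit concave maximization, with relative error at most $d^{C}(3/4)^{d/2}$. The same formula holds for the traveling salesman constant $\beta_{TSP}(d)$. We also show that, for these $d$, the asymptotic gap $(\beta_{TSP}-\beta_{HK})/\beta_{TSP}$ lies between $d^{-C}(3/4)^{d/2}$ and $d^{C}(3/4)^{d/2}$. Here $C$ is an absolute constant.

**Key words.** Held-Karp bound, traveling salesman problem, integrality gap, high dimension, cavity method.

## 1 Introduction

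The lower bound of Held and Karp [8] for the traveling salesman problem (TSP) is typically within 1% of the optimum on random Euclidean instances (see Johnson, McGeoch and Rothberg [9]). For $n$ uniform points of $[0,1]^d$, Beardwood, Halton and Hammersley [1] proved that the optimal tour length divided by $n^{(d-1)/d}$ converges almost surely to a constant $\beta_{TSP}(d)$. Goemans and Bertsimas [6] proved the same for the Held-Karp bound, with a constant $\beta_{HK}(d)$. These subadditivity arguments determine neither the constants nor the gap between them. Frieze and Pegden [5] showed by local modifications that the gap is positive for every $d\ge2$. The results of Bertsimas and van Ryzin [2] on spanning trees and of Rhee [15] on tours imply that both constants are asymptotic to $\sqrt{d/2\pi\mathrm e}$ as $d\to\infty$.

Finer predictions come from statistical physics. Krauth and Mézard [11] derived cavity equations for the model with independent edge lengths, which Wästlund [17] justified by penalizing missing degrees. From these equations Cerf et al. [3] conjectured an expansion of $\beta_{TSP}(d)$ with relative error $O(d^{-2})$. For Euclidean matchings, corrections due to triangles and longer cycles were computed heuristically by Mézard and Parisi [14] and by Lucibello, Parisi and Sicuro [13].

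In this paper we identify the limit in the theorem of Goemans and Bertsimas for large $d$, to a precision comparable with the gap itself. Let $\omega_d$ be the volume of the unit ball, let $g,g'$ be independent with density $t\mathrm e^{-t}$, and put

$$\mu(d)=\max_{x:(0,\infty)\to[0,1]}\Big\{E[g\,x(g)]-\frac{E\,(x(g)+x(g'))^{d+1}}{2(d+1)}\Big\}.\tag{1}$$

Apart from the truncation to $[0,1]$, the optimality condition of (1) is the equation of [11]. We prove that $\omega_d^{1/d}\beta_{HK}(d)$ and $\omega_d^{1/d}\beta_{TSP}(d)$ are within $d^C(3/4)^{d/2}$ of $\mu(d)$, and that they differ by at least $d^{-C}(3/4)^{d/2}$. In particular,

$$\lim_{d\to\infty}\Big(\frac{\beta_{TSP}(d)-\beta_{HK}(d)}{\beta_{TSP}(d)}\Big)^{1/d}=\frac{\sqrt3}{2}.$$

The conjecture of [3] follows as a corollary.

Up to a power of $d$, the number $\tau=(3/4)^{d/2}$ is the density of triangles among near neighbors. We use penalties as in [17], but randomize them on a fraction $q$ of the points. An averaging argument in the spirit of Wegner [19], combined with the Stein-Chen method [4], gives the cavity equations with error about $\tau/q$. No single $q$ makes both this error and the effect of the randomization as small as $\tau$. We therefore use the equations to compute the derivative in $q$, and integrate. The lower bound on the gap comes from triangles whose three edges receive the value $1/2$.

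Section 2 introduces the penalized problems, and section 3 computes their values. Section 4 converts their solutions into tours and Held-Karp solutions and proves the main theorem.

## 2 Held-Karp lower bound and penalized problems

The bound $HK$ is the minimum of $\sum_e|e|x_e$ over $0\le x\le1$ such that every degree equals 2 and every nontrivial cut has value at least 2. For metric costs, the degree constraints and the upper bounds may be dropped without changing the minimum [7].

We normalize volume so that the unit ball has measure 1. The *cities* form a Poisson process of intensity 1 in a cube of side $L$ and measure $V=L^d/\omega_d$. By visiting the cells of a grid in serpentine order, any $k$ points of the cube can be toured at cost at most

$$C\sqrt d\,L\,k^{1-1/d}\le C'(k+2^{-d}V).\tag{2}$$

By [1], [6] and (2), the expected values of $HK/V$ and $TSP/V$ tend, as $L\to\infty$, to

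$$\alpha_{HK}=\omega_d^{1/d}\beta_{HK}(d),\qquad \alpha_{TSP}=\omega_d^{1/d}\beta_{TSP}(d).$$

Throughout, $d$ is large and $c,C$ are positive absolute constants. We write $A\lesssim B$ for $A\le d^CB$. A quantity is *negligible* if its absolute value is $\lesssim\tau\mathrm e^{-cd}$, and $\epsilon$ stands for any such quantity. *Density* means expected number divided by $V$. Set

$$\theta_-=\tfrac12+\tfrac{5\log d}{d},\quad\theta_+=\theta_-+\tfrac1d,\quad R=2\theta_+,\quad a=\tfrac{20\log d}{d},\quad q_0=0.8^d,\quad q_1=\mathrm e^{-d/10^4}.$$

Identify opposite faces of the cube, and join two points by an edge if their distance is at most $R$. Let $B$ be the ball of radius $R$ about the origin $o$, let $\chi$ be its indicator, and let $\kappa=\chi*\chi$. For $q\in[q_0,1]$ put

$$\delta(q)=q^{-1}\big(1-q^{-2/d}/4\big)^{d/2}.$$

Then $\tau\le\delta(q)\le\tau/q$, and $q\delta(q)$ is negligible for $q\le q_1$.

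**Lemma 1** *Consider a Poisson process of bounded intensity, and fix $k\ge2$.*

1. *$\|\chi^{*k}\|_\infty\lesssim(\mathrm e/k)^{d/2}$.*
2. *If $0\le J\lesssim1$ and $\int J\lesssim1/q$, then $\int\chi^{*k}J\lesssim\delta(q)$.*
3. *Triangles have density $\lesssim\tau$. A fixed connected graph containing two triangles, or a cycle of length at least 4, has negligible density. If it has at most 12 vertices, this remains true with $R$ replaced by $R'=\mathrm e^{0.001}R$.*

**Proof:**

By Stirling's formula, $\chi\lesssim\gamma$, where $\gamma$ is the Gaussian density of covariance $I/d$. This gives part 1.

The intersection of two balls lies in a ball about their midpoint, so $\kappa(z)\le(R^2-|z|^2/4)_+^{d/2}$. Hence, for $1\le s\le1.25$,

$$\int_{|z|\le sR}\kappa\lesssim s^d(1-s^2/4)^{d/2},\qquad\sup_{|z|\ge sR}\kappa\lesssim(1-s^2/4)^{d/2}.\tag{3}$$

Taking $s^d=1/q$ proves part 2 for every translate of $\kappa$, and hence for $\chi^{*k}$. Taking $s=1$ counts triangles.

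A graph as in part 3 has a connected spanning subgraph whose only cycles are either one cycle of length at least 4 or two edge-disjoint triangles. Each remaining edge contributes $R^d\lesssim1$. The density is thus $\lesssim(\mathrm e/4)^{d/2}+\tau^2$. Passing to $R'$ multiplies it by at most $\mathrm e^{0.011d}$. □

Fix $\theta\in[0.3,\theta_+]$ and $q\in[q_0,1]$. Each point has a mark $m$, consisting of a *capacity* $b$ and a label $u$. The label determines a *penalty* $p$:

| capacity | labels | penalty |
|---|---|---|
| $b=2$ (cities) | $[0,1]$ | $\theta\min(1,u/q)$ |
| $b=1$ | $[-q_0,1]$ | $\theta\min(1,(1-u/q)_+)$ |
| $b=0$ | $[-d^{-9},1]$ | $\theta\min(1,(1-u/q)_+)$ |

Let $P$ be the Poisson process of intensity $dz\,dm$, where $dm$ is Lebesgue measure on these three intervals. We also write $m=(b,p)$. A city is *regular* if $p=\theta$.

**Definition 1** *A gadget consists of six points: three corners at mutual distances in $[R-101a,R-100a]$, and three tips, each joined to its own corner by a leg of length at most $R-300a$.*

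**Definition 2** *Give the edge $ij$ the weight $p_i+p_j-\ell_{ij}$, where $\ell_{ij}=\max(|i-j|,0.6)$. In each of the following problems, $W$ is the maximum weight of a solution whose degrees do not exceed the capacities.*

- *Problem I: the solution is fractional, $0\le x\le1$.*
- *Problem II: the solution is a triangle-free set of edges.*
- *Problem III: as in II, but each gadget adds at each of its corners $v$ a pendant edge to a new leaf. Its weight is $p_v-1+10\,p_{\min}/\theta$, where $p_{\min}$ is the least penalty in the gadget.*

*The cost is $F=\sum_vb_vp_v-W$, and $f(\theta,q)=EF/V$.*

In problems I and II, the cost of a solution is its $\ell$-length plus $\sum_vp_v(b_v-\deg v)$. In all three problems, a point of penalty zero has no effect on $W$.

From now on $L=2^d$. A torus whose side is a multiple of $L$ differs from a disjoint union of tori of side $L$ only in the edges and gadgets near the faces. These have density $\lesssim1/L$. So *passing to such a larger torus changes $EW/V$ and $f$ negligibly.*

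Since $V\le\mathrm e^{d^2}$, the probability that some point of a configuration used below has more than $d^{11}$ neighbors is at most $\mathrm e^{-d^{10}}$. By Cauchy-Schwarz, this event contributes at most $\mathrm e^{-d^9}$ to each expectation that we estimate, and we omit it. Thus each point lies in $\lesssim1$ edges and gadgets.

Write $D_vS=S(P+v)-S(P)$ for a marked point $v$. We use Mecke's formula and the Poincaré inequality [12]:

$$E\sum_{v\in P}h(v,P-v)=\int Eh(v,P)\,dv,\qquad \mathrm{Var}\,S\le\int E(D_vS)^2dv.$$

We also need the following exchange property, known as M-concavity.

**Theorem 2 (Kobayashi [10])** *In a weighted simple graph, let $w(y)$ be the largest weight of a triangle-free edge set with degree sequence $y\le2$, or $-\infty$ if there is none. Suppose that $w(y),w(y')$ are finite and that $s$ is a signed unit coordinate vector pointing from $y$ toward $y'$. Then there is such a vector $t$, pointing from $y+s$ toward $y'$, with*

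$$w(y)+w(y')\le w(y+s+t)+w(y'-s-t).$$

## 3 The value of the penalized problems

The estimates of this section hold for all three problems, uniformly in $\theta$ and $q$, unless stated otherwise. We begin by bounding the total influence of a local change.

**Lemma 3** *Add some given points to $P$. Let $S$ be the difference of the values $W$ of two instances that differ only in the marks of $n$ added points, or (with $n=1$) by a constant in the weight of one edge between added points. Then*

$$\int E\sup_m|D_{z,m}S|\,dz\lesssim n/q.$$

**Proof:**

In problems II and III, let $y,y'$ be optimal degree sequences for the capacity vectors $b$ and $b'=b-e_v$. If $y\le b'$, both are optimal for both. Otherwise apply theorem 2 with $s=-e_v$. Since $y+s+t\le b'$ and $y'-s-t\le b$, these two sequences are optimal for $b'$ and $b$ respectively. So a unit change of capacity, in either direction, can be followed by moving an optimal degree sequence by at most 2 in $\ell^1$.

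We may lower a capacity to zero, change the incident weights, and raise the capacity again. Doing this at the $n$ points and at the leaves of their gadgets gives optimal solutions of the two instances whose degree sequences are at distance $\lesssim n$. The same holds for problem I, whose value is half that of problem II on the bipartite double cover.

For almost all labels, the gradient of $W$ in the labels is the gradient of the weight of any optimal solution. Each penalty, and each $p_{\min}/\theta$, has a gradient of $\ell^1$ norm at most $1/q$. Therefore

$$\sum_{v\in P}|\partial S/\partial u_v|\lesssim n/q.$$

Take expectations and apply Mecke's formula. For each capacity, some label gives penalty zero, so the integral of $|\partial S/\partial u|$ over the label of $z$ bounds $\sup_m|D_{z,m}S|$. □

For $b\ge1$ define the *cavity field*

$$X(z,b,p)=p-W(P+(z,b,p))+W(P+(z,b-1,p))\in[-C,\theta].$$

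For $i\in P$, let $X_i$ be the field of $i$ relative to $P-i$. Put $J(z)=\int E\sup_{m'}|D_{z,m'}X(o,m)|\,dm$. Then $J\le C$ and, by lemma 3, $\int J\lesssim1/q$. Lemma 1 and (3) give

$$\int\kappa J\lesssim\delta(q),\qquad\int_{|z|>R'}\kappa J\ \text{ is negligible if }q=q_1.\tag{4}$$

Sums and integrals involving fields are restricted to $b\ge1$. For $x\in[0,\theta]$ let

$$N_o(x)=\#\{i\in P\cap B:\ell_{oi}-X_i\le x\},\qquad G_o(x)=\int_B\!\int\mathbf 1\{\ell_{oz}-X(z,m)\le x\}\,dm\,dz.$$

Let $I_{ij}$ be the change in $X_i$ when the capacity of $j$ is lowered by one. Put

$$\mathcal E(o)=\mathbf 1\{o\text{ lies in a triangle or gadget of }P+o\}+\min\Big(1,\sum_{i\ne j\in P\cap B}|I_{ij}|\Big).$$

The same quantities at other centers are defined by translation. By lemma 1 and (4), $E\mathcal E\lesssim\delta(q)$.

**Lemma 4** *If $o$ lies in no gadget, then*

$$D_{o,b,p}W=\int_0^p\min(b,N_o(x))\,dx+O(\mathcal E(o)).\tag{5}$$

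*In all cases $X(o,m)=\hat X(o,m)+O(\mathcal E(o))$, where $\hat X(o,b,p)=\int_0^p\mathbf 1\{N_o(x)<b\}\,dx$.*

**Proof:**

All terms are bounded, so we may assume that $o$ lies in no triangle or gadget and that $I=\max|I_{ij}|\le1$. Let $W_y$ be the value for $P$ when the capacities of the neighbors of $o$ are lowered by the vector $y$. Put

$$\Lambda(y)=W_y-W_0+\sum_iy_i(p_i-X_i).$$

Giving the edges at $o$ the values $y$ gains $\sum_iy_i(p-\ell_{oi}+X_i)+\Lambda(y)$. The maximum of the first term is the integral in (5). Moreover $\Lambda(0)=\Lambda(e_i)=0$ and $|\Lambda(e_i+e_j)|\le I$. This proves (5) for the integer problems, and the lower bound for problem I.

In problem I, $\Lambda$ is concave. Maximizing it over $y\ge0$, $\sum y_i\le1$ is a fractional problem with an extra vertex of capacity 1. At an extreme point of such a problem, the nonintegral edges have value $1/2$ and form disjoint odd cycles (see [16]). So the maximum is attained at some $y$ of the form $0$, $e_i$ or $(e_i+e_j)/2$. In the last case, the two alternating roundings of the rest of the odd cycle give $\Lambda(y)\le\frac12\Lambda(0)+\frac12\Lambda(e_i+e_j)\le I/2$. For $y\in[0,1]^{P\cap B}$ with $\sum y_i\le2$, concavity now gives $\Lambda(y)\le2\Lambda(y/2)\le I$.

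The formula for $X$ follows by subtracting (5) for consecutive capacities. □

Let $A_b(z,x)=\mathbf 1\{N_z(x)<b\}$ and $\varphi_b(t)=\Pr\{\mathrm{Poisson}(t)<b\}$. Let $h_b(y)$ be the measure of the marks with capacity $b$ and penalty greater than $y$. Define

$$(KA)(o,x)=\sum_{b=1}^2\int_{|z|>0.6}h_b(|z|-x)\,A_b(z,|z|-x)\,dz.$$

Up to $O(0.6^d)$, this is $G_o(x)$ with $X$ replaced by $\hat X$, for almost every $x$. Let $N^v_o$ be the count defining $N_o$, taken over the points of $P$ but with their fields computed in $P+v$. Put

$$Z_o(x)=\int_{v\in B}\min\big(1,|N_o^v(x)-N_o(x)|+|D_vG_o(x)|\big)\,dv.$$

For a stationary field $U$, write $\|U\|_1=\int_0^\theta E|U(o,x)|\,dx$ and $\|U\|^2=\int_0^\theta EU(o,x)^2dx$. Call a quantity *small* if it is $\lesssim\delta(q)$ for all $q$ and negligible for $q=q_1$.

**Lemma 5** *For bounded $\Psi(P)$ and $b=1,2$,*

$$\big|E\Psi\,[A_b(o,x)-\varphi_b(G_o(x))]\big|\le E|\Psi|Z_o(x)+\int_{v\in B}E|D_v\Psi|\,dv.\tag{6}$$

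*Moreover $\|Z\|_1+\|G-KA\|_1\lesssim\delta(q)$, and $\|Z\|^2$, $\|G-KA\|^2$ and $\|\chi*\mathcal E\|^2$ are small.*

**Proof:**

Let

$$k(n,G)=\int_0^1\Pr\{\mathrm{Bin}(n,t)+\mathrm{Poisson}((1-t)G)=b-1\}\,dt.$$

This lies in $[0,1]$ and is 1-Lipschitz in $G$. Differentiating in $t$ the probability that the same sum is less than $b$ gives

$$\mathbf 1\{N<b\}-\varphi_b(G)=G\,k(N,G)-N\,k(N-1,G).$$

Multiplying by $\Psi$ and applying Mecke's formula to the last term gives (6).

Moving a field by $t$ changes its indicator on a set of $x$ of measure at most $|t|$. Hence $\|Z\|_1\le C\int\kappa J$ and $\|G-KA\|_1\lesssim E\mathcal E+0.6^d$. All three fields are $\lesssim1$, so their squared norms are $\lesssim\delta(q)$.

Let $q=q_1$. By (4), the terms due to interacting pairs at distance greater than $R'$ are negligible in $L^1$. After truncation at the pointwise bound, they are also negligible in squared $L^2$ norm. The rest of $Z$ is at most $C(\Xi+E\Xi)$, where $\Xi=\sum_{i\in P\cap B}|B\cap B(i,R')|$. The rest of each of the other two fields is at most $C(\Xi'+0.6^d)$, where $\Xi'$ is the measure of the $z\in B$ lying within one step of a triangle in the $R'$-graph on $P+z$.

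Expand $E\Xi^2$ and $E\Xi'^2$ by Mecke's formula. Each term is bounded by the density of a connected graph on at most nine vertices that contains two triangles or a cycle of length at least 4. Lemma 1 applies. □

**Proposition 6** *$\|G-EG\|^2$ is small.*

**Proof:**

We proceed in three steps. A superscript $\circ$ denotes centering.

1\. Put $\nu_b=A_b-\varphi_b(G)$ and $\Psi(x)=K\nu(o,x)$. Expand one factor of $\Psi^2$ and apply (6) at each $z\in B$. This gives

$$\|\Psi\|^2\lesssim\|\Psi\|\,\|Z\|+\int\kappa(v)\|D_v\Psi\|_1\,dv.$$

From the definitions, $\int_0^\theta E|D_v\nu_b(z,x)|\,dx\lesssim(\chi+\chi*J)(v-z)$. The last term above is therefore $\lesssim\chi^{*4}(0)+\int\chi^{*4}J$, which is small by parts 1 and 2 of lemma 1. Hence $\|K\nu\|^2$ is small.

2\. Let $\rho$ be the probability density proportional to $\chi^{*k}$, with $k=10^4$. Fix a mark $m$ and put $Y(z)=D_{z,m}W$. Add $n=10^d$ independent points $z_1,\dots,z_n$ with density $\rho$ and mark $m$, and let $S$ be the resulting increase of $W$.

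By telescoping, $S-\sum_lY(z_l)$ is a sum of at most $n^2$ second differences. Each has expected absolute value $\lesssim\|\rho\|_\infty/q$, by lemma 3. Since $|D_vS|\lesssim1$, the Poincaré inequality and lemma 3 also give $\mathrm{Var}\,E[S\mid P]\lesssim n/q$. Thus

$$E|\rho*Y^\circ|\lesssim n\|\rho\|_\infty/q+(nq)^{-1/2},$$

which is negligible. As $|Y|\lesssim1$, the variance is negligible too. Up to a constant, $X$ is a difference of two such functions $Y$. So $\|\rho*X^\circ(\cdot,m)\|^2$ is negligible, uniformly in $m$.

3\. The uniform measure on the unit sphere has Fourier transform $\sigma(|\xi|)$, where

$$\sigma(t)=\prod_l(1-t^2/j_l^2),\qquad j_l>d/2-1,\qquad\sum_lj_l^{-2}=\frac1{2d}$$

(see [18]). Hence $\mathrm e^{-t^2/d}\le\sigma(t)\le\mathrm e^{-t^2/2d}$ and $|\sigma'|\le\sigma$ for $t\le d/5$. The equation $\sigma''+(d-1)\sigma'/t+\sigma=0$ shows that $\sigma^2+\sigma'^2$ is nonincreasing.

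Let $\Pi$ be the projection onto the spatial frequencies $|\xi|^2\le C_0d\log d$. The operator $K$ is a mixture, of total mass $O(R^d)$, of shifts in $x$ and averages over spheres of radius at least $0.6$. For a large absolute constant $C_0$, the norm of $(1-\Pi)K$ is therefore at most $1/4$. We have $\|\varphi_b(G)^\circ\|\le\|G^\circ\|$ and

$$G^\circ=(G-KA)^\circ+\Pi KA^\circ+(1-\Pi)K\nu^\circ+(1-\Pi)K\varphi(G)^\circ.$$

The last term can be absorbed on the left, so it remains to bound $\Pi KA^\circ$.

On the frequencies kept by $\Pi$, the kernel $h_b(y)\,d(x+y)^{d-1}\sigma((x+y)|\xi|)$ and its $y$-derivative are $\lesssim1$ for $0.6-x<y<\theta$. On the same frequencies, the transforms of $\chi$ and $\rho$ are at least $d^{-C}$. Integration by parts in $y$ and lemma 4 give

$$\|\Pi KA^\circ\|\lesssim\sup_m\|\Pi\hat X^\circ(\cdot,m)\|\lesssim\sup_m\|\rho*X^\circ(\cdot,m)\|+\|\chi*\mathcal E\|.$$

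Step 2 and lemma 5 finish the proof. □

We next introduce the deterministic counterpart of $f$. Let $\langle\cdot\rangle$ denote integration over the marks with $b\ge1$ and over a Gamma variable $g$ of shape $b$. Put

$$M(\theta,q)=\max_{0\le x(m,g)\le p}\Big\{\langle gx\rangle-\frac{\langle\langle(x+x')^{d+1}\rangle\rangle}{2(d+1)}\Big\}.$$

The objective is concave and continuous on a weakly compact convex subset of $L^2$, so a maximizer $\tilde x$ exists. The first-order condition is

$$\tilde x=\min(p,\tilde G^{-1}(g)),\qquad\tilde G(t)=\langle(t+\tilde x)^d\rangle,\tag{7}$$

where the inverse is taken to be zero for $g\le\tilde G(0)$. By concavity, replacing the bound $p$ by $p'$ raises the maximum by at most

$$\langle(g-\tilde G(p))_+(p'-p)\rangle.\tag{8}$$

**Lemma 7** *If $\theta\in[\theta_-,\theta_+]$ and $q\le q_1$, then $\tilde G(\theta)\ge d^5/2$. Moreover $M(\theta,q_0)-\mu(d)$ is negligible.*

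**Proof:**

Let $t=\min(\theta,\tilde G^{-1}(1))$. The regular cities with $g\ge1$ give $\tilde G(\theta)\ge(\theta+t)^d/3$, which suffices if $t=\theta$. Otherwise $\tilde G(t)\ge1$, and $\tilde x\le\theta$ gives $\tilde G(\theta)\ge(2\theta/(\theta+t))^d$. Multiplying the two bounds yields $\tilde G(\theta)^2\ge(2\theta)^d/3\ge d^{10}/4$.

At $q=q_0$, removing the marks with $b=1$ and making all cities regular changes $M$ by $\lesssim q_0+\theta^d$. The result is (1) with the range $[0,\theta]$. The preceding bound applies to this problem too, so by (8) enlarging the range to $[0,1]$ has negligible effect. □

**Proposition 8** *$\|EG-\tilde G\|_1\lesssim\delta(q)$, and $\|EA_b-\varphi_b(\tilde G)\|_1\lesssim\delta(q)$ for $b=1,2$.*

**Proof:**

Write $\delta=\delta(q)$, and put $G_*(t)=\int E(t+\hat X(o,m))^d\,dm$. Then

$$G_*(t)=\langle1\rangle t^d+\sum_b\int_0^\theta d(t+y)^{d-1}h_b(y)\,EA_b(o,y)\,dy.$$

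On $[0,\theta]$ this differs from $EKA$ by $O(0.6^d)$, so $\|EG-G_*\|_1\lesssim\delta$. Since $|\varphi_b''|\le1$, inequality (6) with $\Psi=1$ and proposition 6 give $\|EA_b-\varphi_b(G_*)\|_1\lesssim\delta$. Consequently $x=\min(p,G_*^{-1}(g))$ satisfies

$$|G_*(t)-\langle(t+x)^d\rangle|\lesssim\delta\,(t+\theta)^{d-1}.\tag{9}$$

It suffices to show that $\zeta=x-\tilde x$ satisfies $\sup|\zeta|\lesssim\delta$.

Let $y_0=\theta-30(\log d)/d$ and $\Omega=\{b=2,\ g\ge1,\ p\ge y_0\}$. This set has measure at least $1/d$. Both $G_*(y_0)$ and $\tilde G(y_0)$ are at most $3(\theta+y_0)^d<1$, so $x,\tilde x\ge y_0$ on $\Omega$.

At a point where $\zeta>0$ we have $G_*(x)\le g\le\tilde G(\tilde x)$. Integrating over the primed variables, (9) gives

$$\langle w\,(\zeta+\zeta')\rangle\lesssim\delta\,(x+\theta)^{d-1},$$

where $w$ is the divided difference of $t^d$ between $x+x'$ and $\tilde x+\tilde x'$. We have $0\le w\le d(x+\theta)^{d-1}$ everywhere, and $w\ge(x+y_0)^{d-1}\ge d^{-C}(x+\theta)^{d-1}$ on $\Omega$. Thus

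$$\zeta\le-\int\zeta'\,dQ+\eta,\qquad\eta\lesssim\delta,$$

for a probability measure $Q\ge rQ_0$, where $r=d^{-C}$ and $Q_0$ is the normalized measure on $\Omega$. Where $\zeta<0$, the same argument applies to $-\zeta$.

Let $s_\pm=\sup\zeta_\pm$, and suppose by symmetry that $\int\zeta\,dQ_0\ge0$. Then $s_+\le(1-r)s_-+\eta$ and $s_-\le s_++\eta$. Hence $s_\pm\le2\eta/r\lesssim\delta$. □

**Proposition 9** *In all three problems, $|\partial_q(f-M)|\lesssim\delta(q)$ for almost every $q$. In problems I and II, $|f(\theta_+,q_0)-\mu(d)|\lesssim\tau$.*

**Proof:**

Let $t$ be either $\theta$ or $q$. Both $f$ and $M$ are Lipschitz in $t$. Mecke's formula and (8) give, almost everywhere,

$$\partial_tf=\int E[b-\deg(o,m)]\,\partial_tp\,dm+r,\qquad\partial_tM=\int\sum_{k=1}^b\varphi_k(\tilde G(p))\,\partial_tp\,dm.\tag{10}$$

Here $\deg(o,m)$ is the degree of an added point in an optimal solution. The term $r$ comes from $p_{\min}/\theta$. It vanishes except in problem III with $t=q$, where $|r|\lesssim\tau$.

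On the marks with $0<p<\theta$, the measure $\partial_tp\,dm$ equals $\psi(p)\,dp$ for an affine function $\psi$. Its coefficients are $O(1)$ if $t=q$ and $O(q)$ if $t=\theta$. When $o$ is in no gadget, its degree is $\partial_pD_{o,b,p}W$ for almost every $p$. Integrate by parts, and use (5) and proposition 8. The contributions of these marks to the two derivatives in (10) then differ by

$$\lesssim\delta(q)\quad(t=q),\qquad\lesssim q\,\delta(q)\quad(t=\theta).\tag{11}$$

No other marks contribute when $t=q$, which proves the first assertion.

In problems I and II we have $W=0$ at $\theta=0.3$, so $|f-M|\lesssim0.6^d$ there. Keep $q=1$ and raise $\theta$ to $\theta_+$. The marks with $b\ge1$ and $p=\theta$ have measure $q_0$, so $f-M$ changes by $\lesssim\tau$. Now lower $q$ to $q_0$. The change is $\lesssim\int_{q_0}^1\tau\,dq/q\lesssim\tau$. Lemma 7 completes the proof. □

## 4 The main theorem

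To turn penalized solutions into feasible ones, we must control their missing degrees and their subtours. In propositions 11 and 12 we consider problems II and III. In problem II, all references to gadgets are omitted.

Let $\lambda$ be the density of gadgets formed by cities. A gadget is *live* if its six penalties are positive. It is *clean* if its points are regular cities and no edge of length at most $R-a$ meets them, other than its sides and legs.

**Lemma 10** *We have $\lambda\ge d^{-C}\tau$. For $q\le q_1$, clean gadgets have density at least $\lambda/2$, and live gadgets that are not clean have density $O(d^{-9}\lambda)$. For $\theta\ge\theta_-$, an optimal solution of problem III uses the pendant edge and the leg at every corner of a clean gadget.*

**Proof:**

Choose two sides at a corner with lengths in the middle tenth of the allowed range, and choose the three legs. Each choice has measure at least $d^{-C}$. The third side is admissible when the angle is within $ca$ of $\pi/3$. The angle has density proportional to $\sin^{d-2}$, so this has probability at least $d^{-C}\tau$.

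A point that has positive penalty but is not a regular city occurs with relative frequency $O(d^{-9}+q)$. An extra short edge to an outside point occurs with relative frequency $O((R-a)^d)=O(d^{-9})$. An extra edge within the gadget creates a cycle of length at least 4, so it has negligible density.

A pendant edge of a clean gadget outweighs every ordinary edge, so it is used. Suppose the leg is unused. Remove the other edge at its corner and one edge at its tip, if present, and insert the leg. This loses at most $102a$, gains at least $299a$, and creates no triangle. □

Take $\theta=\theta_+$ and $q=q_0$, and add independent uniform $[0,q_0]$ noise to every edge weight. Let $H$ be the almost surely unique optimal solution. The noise changes $EW/V$ negligibly, and the proofs of lemmas 3 and 10 are unaffected.

**Proposition 11** *The density of regular cities of degree less than 2 in $H$ is at most $Cd^{-9}\lambda+\epsilon$.*

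**Proof:**

We first bound this density without noise, for $q=q_1$ and $\theta\in[\theta_-,\theta_+]$.

By lemma 5 and propositions 6 and 8, we can choose $x\in[\theta-2/d,\theta-1/d]$ at which $EZ^2$ and $\mathrm{Var}\,G$ are negligible and $|EG-\tilde G|\le1$. Lemma 7 gives $\tilde G(x)\ge(x/\theta)^d\tilde G(\theta)\ge cd^5$. Hence $G\ge d^4$ and $Z\le1$ except with negligible probability $\eta$. By Mecke's formula,

$$(k+1)\Pr\{N=k+1\}\ge E[\mathbf 1\{N=k\}(G-Z)_+]\ge(d^4-1)(\Pr\{N=k\}-\eta).$$

Iterating $d$ times shows that $\Pr\{N\le2\}$ is negligible.

Add a regular city at $o$, without creating any gadget. Suppose $N\ge3$, and let $i$ minimize $\ell_{oi}-X_i$. Unless the $R'$-graph has two triangles at $o$, some other point $j$ counted by $N$ has $|i-j|>R'$. Using both $oi$ and $oj$ then beats every solution of degree less than 2 at $o$ by at least $1/d-|I_{ij}|$. By lemma 1 and (4),

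$$\Pr\{o\text{ has degree less than 2 in some optimal solution}\}\ \text{ is negligible}.\tag{12}$$

This handles the cities that lie in no live gadget. By lemma 10, only the tips of clean gadgets remain.

Let $o$ be such a tip. Choose a point $o'$, of capacity 0 and penalty $\theta$, uniformly within distance $R-300a$ of its corner. Outside cases of density $O(d^{-9}\lambda)$, this point has no other edge of length at most $R-a$ to $P-o$. It then recreates exactly the pendant edges lost by removing $o$. The original instance is thus equivalent to $P-o+o'$, with $o$ added as in (12). The ball has measure at least $d^{-C}$, points like $o'$ have intensity $d^{-9}$, and $\lesssim1$ of them lie within two steps of $o$. Mecke's formula therefore bounds the remaining density by $d^C$ times the probability in (12).

We now pass to $q_0$. By (10), (11) and the bound just proved,

$$\partial_\theta(f-M)\le Cd^{-9}\lambda+\epsilon\qquad\text{at }q=q_1.$$

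Since $\int_{q_0}^{q_1}\delta(q)\,dq$ is negligible, proposition 9 and lemma 7 give

$$f(\theta_+,q_0)-f(\theta_-,q_0)\le Cd^{-10}\lambda+\epsilon.$$

Lowering $\theta$ from $\theta_+$ to $\theta_-$ reduces the cost of $H$ by at least $1/d$ for each regular city of degree less than 2. The proposition follows. □

Construct a vector $x$ on the edges between cities as follows.

1. Give the value 1 to the edges of $H$ between regular cities.
2. In problem III, give the value $1/2$ to the sides of the clean gadgets.
3. Discard the unit edges and the whole triangles that cross a face of the cube.

All degrees in $x$ are at most 2, and all cut values are integers. Call a nonempty set of cities *weak* if all its degrees are 2 and its cut value is at most 1.

**Proposition 12** *The density of minimal weak sets is at most $3\lambda/d+\epsilon$.*

**Proof:**

The cut values of $S\setminus S'$ and $S'\setminus S$ sum to at most those of $S$ and $S'$. So minimal weak sets are disjoint, and those meeting more than $d$ clean triangles have density at most $3\lambda/d$.

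The edges inside a weak set $S$ have total value at least $|S|-1/2$. Hence $S$ contains a cycle of the support of $x$ that is not a clean triangle. It suffices to show that any disjoint family of such cycles, each meeting at most $d$ clean triangles, has negligible density.

Let $k=10^4$. Since $H$ is triangle-free, lemmas 1 and 10 dispose of the cycles of length at most $3k$. In a longer cycle, take two runs of $k$ vertices separated by ten steps. If both runs meet a gadget, we obtain a connected graph of bounded size to which lemma 1 applies. Otherwise the cycle contains a path $i,z_1,\dots,z_k,j$ of $H$ whose inner vertices lie in no gadget. Delete these inner vertices and lower the capacities of $i$ and $j$ by one. The rest of $H$ is optimal for the resulting instance.

Given a solution, a *jump* is a step between two corners of a gadget that shares no point with another gadget, where each of the two corners has at most one non-pendant solution edge. Two points are *linked* if a walk of non-pendant solution edges and at most $2d$ jumps joins them. In the reduced instance, $i$ and $j$ are linked. Jumps start only at ends of paths, so each vertex is linked to $O(16^d)$ points of capacity 1.

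Integrate out $z_1,\dots,z_k$ by Mecke's formula, and replace $i$ by a point with mark $(1,\theta)$. Such points have intensity $q_0$. The required density is at most $\|\chi^{*(k+1)}\|_\infty\,q_0^{-1}\,T$, where $T$ is the density of the following pairs $(i,j)$: the point $i$ has capacity 1, $j$ is a regular city, and they are linked in the optimum $H^j$ obtained by lowering the capacity of $j$.

Follow the linking walk from $i$. Either $j$ is linked to $i$ in $H$, or we reach a vertex $v$, linked to $i$ in $H$, such that $H$ and $H^j$ differ on an ordinary edge at $v$ or at another corner of its gadget. Thus

$$T\le C\,16^d\Big(1+\frac1VE\sum_e\#\{j:e\in H\triangle H^j\}\Big).$$

An edge $e$ is used exactly when its weight exceeds a threshold. This threshold is determined by the difference between the optimal values with $e$ forced in and forced out, to which lemma 3 applies. Averaging over the noise on $e$, the probability that $j$ changes the status of $e$ is at most $1/q_0$ times the change in the threshold. Hence $T\lesssim16^dq_0^{-2}$.

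The resulting bound, $\lesssim(\mathrm e/k)^{d/2}16^dq_0^{-3}$, is negligible. □

We can now combine propositions 9, 11 and 12.

**Theorem 13** *There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$, and let $X^{(n)}$ be the first $n$ of a sequence of independent uniform points of $[0,1]^d$. Then, almost surely,*

$$\Big|\,\omega_d^{1/d}\lim_{n\to\infty}\frac{HK(X^{(n)})}{n^{(d-1)/d}}-\mu(d)\Big|\le d^C\Big(\frac34\Big)^{d/2},\tag{13}$$

*and the same holds for the optimal tour length. Moreover,*

$$d^{-C}\Big(\frac34\Big)^{d/2}\le\frac{\beta_{TSP}(d)-\beta_{HK}(d)}{\beta_{TSP}(d)}\le d^{C}\Big(\frac34\Big)^{d/2}.\tag{14}$$

**Proof:**

Take $\theta=\theta_+$ and $q=q_0$. Let $U$ consist of the cities of degree less than 2 in $x$, together with one city from each minimal weak set. By lemma 10 and propositions 11 and 12, $U$ has density $O(\lambda/d)+\epsilon$. By (2), the expected length of a tour through $U$, divided by $V$, satisfies the same bound.

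Adding this tour to $x$ makes every cut value at least 2. Indeed, a cut either separates $U$ or has a side disjoint from $U$, and such a side is not weak. In problem II, adding also a matching of the odd vertices, of at most half the length of this tour, gives a connected Eulerian graph and hence a tour of all cities. Solutions in adjacent cubes can be joined at cost $O(\sqrt d\,L)$ per cube. These constructions therefore bound $\alpha_{HK}$ and $\alpha_{TSP}$ from above. In particular, $\alpha_{TSP}\le f_{II}+\epsilon$.

Conversely, take an optimal Held-Karp solution in a very large cube and discard its edges longer than $R=2\theta$. The penalties incurred do not exceed the discarded length. The edges shorter than $0.6$ and the points of capacity 1 cost a negligible amount per unit volume. Thus

$$f_I-\epsilon\le\alpha_{HK}\le\alpha_{TSP}\le f_{II}+\epsilon.$$

Proposition 9 gives (13) for both functionals. Taking $x\equiv1/2$ in (1) shows that $1/2\le\mu(d)\le2$, so the upper bound in (14) follows.

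For the lower bound we use problem III. Let $\lambda_c\ge\lambda/2$ be the density of clean gadgets, and let $w=\theta+9$ be the weight of each of their pendant edges. The edges of length at most $R$ in an optimal tour of a very large cube have expected weight at least $R-\alpha_{TSP}-\epsilon$ per unit volume. At each clean gadget, replace the edges at the corners by the three legs and the three pendant edges, removing one edge at a tip when necessary.

At most nine of the removed edges are not sides, and each of these has weight at most $a$. The tour contains at most two sides, each of weight at most $101a$. If it contains two, then it misses a leg, and inserting that leg gains at least $300a$. So the weight rises by at least $3w-110a$ in every case, and

$$EW/V\ge R-\alpha_{TSP}+(3w-110a)\lambda_c-\epsilon.\tag{15}$$

In passing from $H$ to $x$, each clean gadget loses pendant weight $3w$ and gains at least $150a$ from its three sides. The other losses amount to $O(d^{-9}\lambda)+\epsilon$ per unit volume. Since $\sum_ex_e$ is at most the number of cities, the construction in the first part of the proof gives

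$$\alpha_{HK}\le R-EW/V+(3w-150a)\lambda_c+C\lambda/d+\epsilon.\tag{16}$$

Combining (15) and (16), and recalling that $a=20(\log d)/d$,

$$\alpha_{TSP}-\alpha_{HK}\ge20a\lambda-C\lambda/d-\epsilon\ge\lambda/d\ge d^{-C}\tau.$$

This proves (14). □

The first terms of $\mu(d)$ have a closed form.

**Corollary 14** *As $d\to\infty$, both $\beta_{HK}(d)$ and $\beta_{TSP}(d)$ are equal to*

$$(2\omega_d)^{-1/d}\,\frac{d}{d+1}\,\frac{\Gamma(3+1/d)^2}{4}\,\big(1+O(d^{-3})\big).$$

*In particular, with $\gamma$ denoting Euler's constant, both have the expansion conjectured for the TSP in [3]:*

$$\sqrt{\frac d{2\pi\mathrm e}}\,(\pi d)^{1/(2d)}\Big(1+\frac{2-\log2-2\gamma}{d}+O(d^{-2})\Big).$$

**Proof:**

In (1), apply Young's inequality $\frac{s^{d+1}}{d+1}\ge ks-\frac d{d+1}k^{1+1/d}$ with $s=x(g)+x(g')$ and $k=gg'/2$. The linear terms cancel, leaving

$$\mu(d)\le\frac{d}{2(d+1)}Ek^{1+1/d}=\frac d{d+1}\,2^{-1/d}\,\frac{\Gamma(3+1/d)^2}4.$$

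For the reverse inequality, let $v=(g/\sqrt2)^{1/d}$ and take $x=v-1/2$, truncated to $[0,1]$. The truncation has an exponentially small effect. Without it, $s=k^{1/d}-(v-1)(v'-1)$, and by Taylor's formula the slack in Young's inequality is at most

$$d(1+g)(1+g')(v-1)^2(v'-1)^2.$$

This has expectation $O(d^{-3})$. Theorem 13, Stirling's formula and $\Gamma'(3)/\Gamma(3)=3/2-\gamma$ give the two assertions. □

## 5 Concluding remarks

In high dimension the Held-Karp bound and the optimal tour share one asymptotic formula, and they separate at the scale of the density of triangles. By (14), no formula can approximate both constants at a better exponential rate than (13). We have not shown that the error in (13) is attained for each constant separately, nor found the power of $d$ in (14). The threshold $d_0$ produced by the proof is very large, and the theorem gives no numerical information in the plane.
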